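# On Test Sets of Weights for Well-Posedness and Hausdorff Convergence in Convex Vector Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Kettner and Deng proved that a convex vector optimization problem is well-posed when all of its weighted-sum scalarizations are well-posed. For problems with $m\ge2$ variables, finitely many objectives and the componentwise order, we determine exactly which weights this theorem needs. A set of weights suffices for every such problem if and only if it contains all weights with at most $m-1$ nonzero entries. We also characterize the sets of weights that guarantee Hausdorff convergence of the $\epsilon$-weakly efficient sets. In particular, the weights with at most $m$ nonzero entries suffice, with no assumption on the images of these sets.

**Keywords** Well-posedness · Weakly efficient solution · Hausdorff distance · Scalarization · Helly's theorem

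## 1 Introduction

A vector optimization problem is often studied through weighted sums of its objectives. For a convex problem, these scalar problems produce all weakly efficient solutions. It is natural to ask how many of them must be examined to guarantee that almost optimal points lie near the solution set. We answer this question for $l$ convex objectives on a closed convex subset of $\mathbb R^m$, $m\ge2$. No solution set is assumed to be bounded.

The scalar theory of well-posedness is presented by Dontchev and Zolezzi [1], and vector notions are compared by Miglierina, Molho, and Rocca [2]. Some results in the vector case give error bounds for specially structured data, such as linear problems (Deng and Yang [3]) or polynomial problems that are nondegenerate at infinity (Jiao, Lee, and Pham [4]). Others are qualitative. They concern extended well-posedness of convex problems (Crespi, Papalia, and Rocca [5]), the relation between Levitin–Polyak well-posedness and compactness of the solution set (Huang and Yang [6]), and genericity (Rocca [7]).

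The closest work is that of Deng [8] and of Kettner and Deng [9]. Deng showed that a convex vector problem is well-posed if every weighted sum is well-posed and the set of weakly efficient values is closed. Theorem 3.2 of [9] removes the closedness assumption. Corollary 3.3 of [9] derives Hausdorff convergence of the $\epsilon$-weakly efficient sets under the additional assumption that their images converge in Hausdorff distance. These results use the whole simplex of weights.

We strengthen both results of [9] and show that the new conditions on the weights are exact.

- For well-posedness, it suffices to examine the weights with at most $m-1$ nonzero entries, and in general not one of them can be omitted (Theorem 3.1). In the plane, the individual objectives therefore suffice.
- For Hausdorff convergence, a set of weights suffices for all convex problems if and only if it meets every nonempty intersection of the simplex with a linear subspace of codimension at most $m-1$ (Theorem 3.2). The assumption on the images is not needed.

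Thus the hypothesis of [9, Theorem 3.2] is strictly weakened when $l\ge m$. When $l<m$, no weight can be dropped, but the same hypothesis yields the stronger conclusion of Hausdorff convergence.

Reducing the number of objectives according to the dimension is a known idea for *exact* solutions. Ward [10] describes the boundary of the efficient set by subproblems with at most $m$ objectives, and Ehrgott and Nickel [11] use Helly's theorem to decide Pareto optimality. Our concern is with approximate solutions that escape to infinity. For these, the Helly number $m+1$ drops to $m$, and it drops to $m-1$ when the values approach weakly efficient values.

We use the classical argument from Radon's proof of Helly's theorem. Related geometry of minimal nonintersecting families appears in [12, 13], and estimate (9) below is an analogue of the uniqueness of the equidistant point in [13]. One step also uses a parametric argument familiar from connectedness proofs for efficient sets; see, e.g., [14].

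## 2 Preliminaries

Fix $m\ge2$ and $l\ge1$, and consider

$$(\mathcal P)\qquad \min F(x)=(f_1(x),\dots,f_l(x))\quad\text{subject to }x\in X.$$

We call $(\mathcal P)$ a *convex vector optimization problem* (CVOP) if $X\subset\mathbb R^m$ is nonempty, closed and convex, and each $f_i:X\to\mathbb R$ is convex and lower semicontinuous. This includes the convex problems of [9]; a problem in one variable can be posed on $X\times\{0\}\subset\mathbb R^2$. All our counterexamples have finite convex objectives on $X=\mathbb R^m$, so the characterizations also hold within the class of [9].

For $\epsilon\ge0$, the $\epsilon$-weakly efficient set is

$$W(\epsilon):=\{x\in X:\ \text{no }x'\in X\text{ satisfies }f_i(x')+\epsilon<f_i(x)\text{ for all }i\}.$$

We write $W:=W(0)$ and assume throughout, as in [9], that $W\neq\emptyset$.

Let $\Lambda:=\{\lambda\in\mathbb R^l_+:\sum_i\lambda_i=1\}$ and $\operatorname{supp}\lambda:=\{i:\lambda_i>0\}$, and put

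$$\Lambda_k:=\{\lambda\in\Lambda:|\operatorname{supp}\lambda|\le k\}.$$

For $\lambda\in\Lambda$, the scalarized problem is

$$(\mathcal P(\lambda))\qquad\min\lambda^TF(x)\quad\text{subject to }x\in X.$$

Its infimum is denoted by $v(\lambda)$ and its solution set by $S_\lambda$. A sequence $\{x_n\}\subset X$ is *minimizing* for it if $v(\lambda)$ is finite and $\lambda^TF(x_n)\to v(\lambda)$.

**Definition 2.1** [9] Problem $(\mathcal P(\lambda))$ is *well-posed* if $S_\lambda\ne\emptyset$ and $\operatorname{dist}(x_n,S_\lambda)\to0$ for every minimizing sequence. Problem $(\mathcal P)$ is *well-posed* if, for every $\{x_n\}\subset X$,

$$\operatorname{dist}(F(x_n),F(W))\to0\quad\Longrightarrow\quad\operatorname{dist}(x_n,W)\to0.\tag{1}$$

By *Hausdorff convergence* we mean

$$\operatorname{Haus}(W(\epsilon),W)=\sup_{x\in W(\epsilon)}\operatorname{dist}(x,W)\to0\quad\text{as }\epsilon\downarrow0.\tag{2}$$

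**Definition 2.2** A set $T\subset\Lambda$ is a *test set* for (1) if every CVOP with $m$ variables and $l$ objectives, for which $(\mathcal P(\lambda))$ is well-posed for all $\lambda\in T$, satisfies (1). Test sets for (2) are defined in the same way.

**Definition 2.3** A sequence $\{x_n\}$ is *stray* if $x_n\in W(\epsilon_n)$ for some $\epsilon_n\to0$, and $\inf_n\operatorname{dist}(x_n,W)>0$.

Directly from the definitions, a point $x\in X$ belongs to $W(\epsilon)$ if either $\lambda^TF(x)\le v(\lambda)+\epsilon$ for some $\lambda\in\Lambda$, or $\operatorname{dist}(F(x),F(W))<\epsilon$. In particular, $S_\lambda\subset W$. Consequently:

- property (2) holds if and only if there is no stray sequence;
- property (1) holds if and only if no stray sequence satisfies $\operatorname{dist}(F(x_n),F(W))\to0$;
- a stray sequence is never minimizing for a well-posed $(\mathcal P(\lambda))$.

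In particular, (2) implies (1).

We need two standard results. The first is the Fan–Glicksberg–Hoffman theorem of the alternative.

**Proposition 2.1** [15, Theorem 21.1] *Let $g_1,\dots,g_k$ be real-valued convex functions on a nonempty convex set $X$. If no $x\in X$ satisfies $g_i(x)<0$ for all $i$, then some convex combination of the $g_i$ is nonnegative on $X$.*

For a nonempty $I\subset\{1,\dots,l\}$, let

$$K_I:=\{d:\ x+\tau d\in X\text{ and }f_i(x+\tau d)\le f_i(x)\text{ for all }x\in X,\ \tau\ge0,\ i\in I\}.$$

**Proposition 2.2** [15, Sect. 8] *For a CVOP, $K_I$ is a closed convex cone. It is the recession cone of every nonempty set $D=\{x\in X:f_i(x)\le c_i,\ i\in I\}$ with $c_i\in\mathbb R$. Hence $D$ is compact if and only if $K_I=\{0\}$. If $x_n\in D$, $\|x_n\|\to\infty$ and $x_n/\|x_n\|\to d$, then $d\in K_I$.*

Norms are Euclidean, $r^\pm:=\max\{\pm r,0\}$, and $\operatorname{ri}$ denotes relative interior.

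## 3 Main Results

We first attach a weight with small support to each stray sequence.

**Proposition 3.1** *Let $(\mathcal P)$ be a CVOP whose objectives are bounded below on $X$. Every stray sequence has a subsequence, again denoted by $\{x_n\}$, such that $\|x_n\|\to\infty$ and $\{x_n\}$ is minimizing for some $(\mathcal P(\lambda))$, where $I=\operatorname{supp}\lambda$ satisfies*

$$1\le\dim K_I\le m+1-|I|.\tag{3}$$

*In particular, $\lambda\in\Lambda_m$.*

*Proof* Pass to a subsequence along which $y_i:=\lim_nf_i(x_n)\in\mathbb R\cup\{+\infty\}$ exists for every $i$. No $x\in X$ satisfies $f_i(x)<y_i$ for all $i$, since this would contradict $x_n\in W(\epsilon_n)$ for large $n$. Choose an inclusion-minimal index set $I$ such that

$$\text{no }x\in X\text{ satisfies }f_i(x)<y_i\text{ for all }i\in I.\tag{4}$$

Then $I\neq\emptyset$, and minimality gives $y_i<\infty$ for $i\in I$. It also gives points $p_i\in X$, $i\in I$, with

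$$f_j(p_i)<y_j\quad\text{for all }j\in I\setminus\{i\}.\tag{5}$$

By convexity, (5) persists when $p_i$ is moved slightly toward a point of $\operatorname{ri}X$. We therefore take $p_i\in\operatorname{ri}X$.

By (4) and Proposition 2.1, there is $\lambda\in\Lambda$, supported in $I$, with $\lambda^TF\ge\sum_{i\in I}\lambda_iy_i$ on $X$. Evaluation at $p_i$ shows that $\lambda_i>0$ for each $i\in I$. Since $\lambda^TF(x_n)\to\sum_{i\in I}\lambda_iy_i$, the sequence is minimizing for $(\mathcal P(\lambda))$.

By lower semicontinuity, any cluster point of $\{x_n\}$ would belong to $S_\lambda\subset W$. The sequence is stray, so $\|x_n\|\to\infty$. The values $f_i(x_n)$, $i\in I$, are bounded, and Proposition 2.2 gives $K_I\ne\{0\}$.

Let $L:=K_I-K_I$, and let $\pi$ be the orthogonal projection onto $L^\perp$. The sets

$$C_j:=\pi(\{x\in X:f_j(x)<y_j\}),\qquad j\in I,$$

are convex. We claim that

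$$\bigcap_{j\in I}C_j=\emptyset.\tag{6}$$

Suppose that $w$ lies in the intersection. For each $j\in I$, there is a point $b_j=w+k_j-k_j'\in X$ with $k_j,k_j'\in K_I$ and $f_j(b_j)<y_j$. The point $w+\sum_{i\in I}k_i$ lies in $b_j+K_I$ for every $j\in I$. This contradicts (4).

Put $q_i:=\pi(p_i)$, so that $q_i\in C_j$ for $j\ne i$. These points are affinely independent. Otherwise, $\sum\beta_iq_i=0$ for some $\beta\neq0$ with $\sum\beta_i=0$. With $s:=\sum\beta_i^+=\sum\beta_i^-$, consider

$$w:=s^{-1}\sum\beta_i^+q_i=s^{-1}\sum\beta_i^-q_i.$$

For each $j$, one of these convex combinations omits $q_j$, so $w\in C_j$. This contradicts (6). Hence $|I|\le\dim L^\perp+1$, which completes (3). ∎

The extreme case $|I|=m$ is treated in Lemma A.1 of Appendix A. There we show that, along a further subsequence, $F(x_n)$ stays away from $F(W)$. This leads to our main theorem.

**Theorem 3.1** *Let $m\ge2$, and let $(\mathcal P)$ be a CVOP. If $(\mathcal P(\lambda))$ is well-posed for every $\lambda\in\Lambda_{m-1}$, then $(\mathcal P)$ is well-posed. Moreover, a set $T\subset\Lambda$ is a test set for (1) if and only if $T\supset\Lambda_{m-1}$.*

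*Proof* Since $\Lambda_1\subset\Lambda_{m-1}$, each $f_i$ attains its minimum on $X$. Suppose that $(\mathcal P)$ is not well-posed. Then some stray sequence satisfies $\operatorname{dist}(F(x_n),F(W))\to0$. By Proposition 3.1, a subsequence is minimizing for a weight $\lambda\in\Lambda_m$. Lemma A.1(a) excludes $|\operatorname{supp}\lambda|=m$. Thus a stray sequence is minimizing for a well-posed scalar problem, which is impossible.

This proves the first assertion and shows that every $T\supset\Lambda_{m-1}$ is a test set. If $T$ omits some $\bar\lambda\in\Lambda_{m-1}$, then Example 3.1 below shows that $T$ is not a test set. ∎

The next two examples use the convex function

$$h(z,t):=\sqrt{\|z\|^2+t^2}-t,$$

where $t\in\mathbb R$ and $z$ is a scalar or a vector.

*Example 3.1* Let $\bar\lambda\in\Lambda_{m-1}$, $I:=\operatorname{supp}\bar\lambda$ and $k:=|I|$. Choose a linear map $\mathbb R^I\to\mathbb R^{k-1}$ whose kernel is spanned by $(\bar\lambda_i)_{i\in I}$. Scale it so that its columns $u_i$ satisfy $\|u_i\|\le1$. Write the points of $X=\mathbb R^m$ as

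$$x=(s,t,z,w)\in\mathbb R\times\mathbb R\times\mathbb R^{k-1}\times\mathbb R^{m-k-1},$$

where factors of dimension zero are allowed. Define

$$\rho(s,z):=\|(s-1,z)\|+\|(s+1,z)\|-2,$$

$$f_i(x):=h(s,t)+\rho(s,z)+u_i^Tz\quad(i\in I),\qquad f_j(x):=\|(s,t,z)\|\quad(j\notin I).$$

These functions are convex and globally Lipschitz. Proposition B.1 shows that $(\mathcal P(\lambda))$ is well-posed for every $\lambda\ne\bar\lambda$, while $(\mathcal P)$ is not well-posed.

We turn to Hausdorff convergence. A *slice* is a nonempty set of the form

$$M=\{\lambda\in\Lambda:U\lambda=0\},$$

where $U$ is a real $(m-1)\times l$ matrix of any rank.

**Theorem 3.2** *Let $m\ge2$. A set $T\subset\Lambda$ is a test set for (2) if and only if it meets every slice. In particular, if $(\mathcal P)$ is a CVOP and $(\mathcal P(\lambda))$ is well-posed for every $\lambda\in\Lambda_m$, then*

$$\operatorname{Haus}(W(\epsilon),W)\to0\quad\text{as }\epsilon\downarrow0.$$

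*If $l\ge m$, then $\Lambda_m$ cannot be replaced by $\Lambda_{m-1}$ in this statement.*

*Proof* Suppose that $T$ meets every slice. We first note that $\{\bar\lambda\}$ is a slice for each $\bar\lambda\in\Lambda_{m-1}$. Indeed, if its support $I$ has $k$ elements, then $k-1$ homogeneous equations fix the ratios of the coordinates in $I$. The further equation $\sum_{j\notin I}\lambda_j=0$ forces the other coordinates to vanish. This makes $k\le m-1$ equations. Hence $T\supset\Lambda_{m-1}$.

Let $(\mathcal P(\lambda))$ be well-posed for all $\lambda\in T$, so that the objectives are bounded below. Suppose that a stray sequence exists, and apply Proposition 3.1. The resulting weight cannot lie in $\Lambda_{m-1}\subset T$, so its support has $m$ elements. By Lemma A.1(b), a subsequence is minimizing for every weight in some slice. One of these weights belongs to $T$, a contradiction. Thus (2) holds.

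Conversely, if $T$ misses a slice, then Example 3.2 below shows that $T$ is not a test set.

If $U$ defines a slice, then $0\in\mathbb R^{m-1}$ is a convex combination of its columns. By Carathéodory's theorem, $m$ columns suffice, so $\Lambda_m$ meets every slice.

Finally, let $l\ge m$. Take as the first $m$ columns of $U$ the vertices of a simplex with $0$ in its interior, and let all other columns equal the first. The resulting slice misses $\Lambda_{m-1}$. ∎

*Example 3.2* Let $M$ be a slice, defined by a matrix with columns $u_1,\dots,u_l$. On $X=\mathbb R^{m-1}\times\mathbb R$, define the finite convex functions

$$f_i(z,t):=\max\big\{((\|z\|-1)^+)^2,\ h(z,t)\big\}+u_i^Tz.$$

Proposition B.2 shows that $(\mathcal P(\lambda))$ is well-posed exactly when $\lambda\notin M$, and that (2) fails.

When $l\ge m$, we can choose $M$ disjoint from $\Lambda_{m-1}$. The problem is then well-posed by Theorem 3.1, although the hypothesis of [9, Theorem 3.2] fails. It also shows that (1) does not imply (2).

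For an individual problem, the same arguments give necessary and sufficient conditions.

**Corollary 3.1** *Let $(\mathcal P)$ be a CVOP with $m\ge2$ whose objectives are bounded below on $X$.*

*(a) Problem $(\mathcal P)$ is well-posed if and only if implication (1) holds for all minimizing sequences of the problems $(\mathcal P(\lambda))$, $\lambda\in\Lambda_{m-1}$.*

*(b) Property (2) holds if and only if $\operatorname{dist}(x_n,W)\to0$ for all minimizing sequences of the problems $(\mathcal P(\lambda))$, $\lambda\in\Lambda_m$.*

*In both parts, it is enough to consider weights whose supports satisfy (3).*

*Proof* Necessity is immediate in (a). In (b), it holds because a minimizing sequence satisfies $x_n\in W(\epsilon_n)$ with $\epsilon_n\to0$. For sufficiency, apply Proposition 3.1 to a stray sequence, together with Lemma A.1(a) in part (a). ∎

The case $m=2$ of Theorem 3.1 requires only $l$ scalar problems.

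**Corollary 3.2** *A CVOP in two variables is well-posed whenever each of the problems $\min_{x\in X}f_i(x)$, $i=1,\dots,l$, is well-posed.*

*Example 3.3* Let $B_1,\dots,B_l\subset\mathbb R^2$ be nonempty closed convex sets, and let $f_i:=\operatorname{dist}(\cdot,B_i)$ on $X=\mathbb R^2$. Each objective clearly gives a well-posed scalar problem. Hence this location problem is always well-posed.

For $l=2$, take $B_1=\{(s,t):t\ge e^s\}$ and $B_2=\{(s,t):t\le0\}$. These sets are disjoint but at distance zero. Thus $(\mathcal P(\lambda))$ has no solution at all when both weights are positive.

## 4 Concluding Remarks

For convex problems in $m\ge2$ variables with the componentwise order, $\Lambda_{m-1}$ is the smallest set of weights that can replace $\Lambda$ in Theorem 3.2 of [9]. In particular, when $l\ge2$, a finite test set for well-posedness exists if and only if $m=2$. The test sets for Hausdorff convergence are exactly the sets meeting every slice. Since $\Lambda_m$ is one of them, Corollary 3.3 of [9] holds with these weights alone and without its assumption on the images.

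The necessity statements in Theorems 3.1 and 3.2 concern sets of weights that work for all problems. A particular problem may need fewer weights, as Corollary 3.1 shows.

## Appendix A

We keep the notation from the proof of Proposition 3.1.

**Lemma A.1** *In the setting of that proof, suppose that $|I|=m\ge2$. Then, along a further subsequence:*

*(a) $\liminf_n\operatorname{dist}(F(x_n),F(W))>0$;*

*(b) there is a slice $M$ such that $\{x_n\}$ is minimizing for $(\mathcal P(\mu))$ for every $\mu\in M$.*

*Proof* Adding constants, we may assume that $f_i\ge0$ on $X$ for all $i$. Pass to a subsequence with $x_n/\|x_n\|\to d$. Then $d\in K_I$ by Proposition 2.2, and $L=\mathbb Rd$ by (3). Put $t(x):=d^Tx$, so that

$$x=\pi(x)+t(x)d,\qquad t(x_n)\to+\infty.$$

The $m$ points $q_i$ form an affine basis of $d^\perp$. Define

$$\psi(x):=\max_{i\in I}(f_i(x)-y_i),\qquad D(\epsilon):=\{x\in X:\psi(x)\le\epsilon\}.$$

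By (4), $\psi\ge0$ on $X$. Also $\psi(x_n)\to0$, so

$$\text{for each }\epsilon>0,\quad x_n\in D(\epsilon)\text{ for all large }n.\tag{7}$$

*Step 1: The projections converge to an interior point of $\pi(X)$.* Let

$$\gamma:=\min\{y_j-f_j(p_i):i,j\in I,\ i\ne j\}>0.$$

Suppose that $x\in D(\epsilon)$, $\beta\in\mathbb R^I_+$, $\beta_j=0$ and $s:=\sum\beta_i>\epsilon/\gamma$. At the point $(x+\sum\beta_ip_i)/(1+s)$, convexity bounds $f_j-y_j$ by $(\epsilon-s\gamma)/(1+s)<0$. Therefore

$$\frac{\pi(x)+\sum\beta_iq_i}{1+s}\in C_j.\tag{8}$$

Given $x,x'\in D(\epsilon)$, write $\pi(x)-\pi(x')=\sum\beta_iq_i$ with $\sum\beta_i=0$. With $s:=\sum\beta_i^+=\sum\beta_i^-$, we have

$$\frac{\pi(x)+\sum\beta_i^-q_i}{1+s}=\frac{\pi(x')+\sum\beta_i^+q_i}{1+s}.$$

For each $j$, either $\beta_j^-=0$ or $\beta_j^+=0$. If $s>\epsilon/\gamma$, then (8) puts this point in every $C_j$, contrary to (6). Hence $s\le\epsilon/\gamma$, and

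$$\operatorname{diam}\pi(D(\epsilon))\le\kappa\epsilon,\qquad\kappa:=\gamma^{-1}\max_{i,j\in I}\|q_i-q_j\|.\tag{9}$$

By (7) and (9), the points $z_n:=\pi(x_n)$ converge to some $\bar z\in d^\perp$.

Next, for $x\in D(\epsilon)$, write $\pi(x)=\sum\alpha_iq_i$ with $\sum\alpha_i=1$. Put $s:=\sum\alpha_i^-$ and

$$w:=\frac{\pi(x)+\sum\alpha_i^-q_i}{1+s}=\frac{\sum\alpha_i^+q_i}{1+s}.$$

If $\alpha_j\le0$, the second expression gives $w\in C_j$. If $\alpha_j>0$ and $s>\epsilon/\gamma$, the first gives $w\in C_j$ by (8). So (6) again forces $s\le\epsilon/\gamma$. Together with (7), this shows that $\bar z\in\operatorname{conv}\{q_i:i\in I\}$.

The convex set $Z:=\pi(X)$ has full dimension in $d^\perp$, and $q_i\in\pi(\operatorname{ri}X)=\operatorname{ri}Z$ by [15, Theorem 6.6]. Thus $\bar z$ is an interior point of $Z$ relative to $d^\perp$.

*Step 2: $D(0)=\emptyset$ and $K_I=\mathbb R_+d$.* Fix, for the rest of the proof, an $\epsilon>0$ with $\kappa\epsilon<\inf_n\operatorname{dist}(x_n,W)$. Put $E:=W\cap D(\epsilon)$. If $x_n\in D(\epsilon)$ and $a\in E$ had $t(a)=t(x_n)$, then (9) would give $\|x_n-a\|\le\kappa\epsilon$, which is impossible. Since $t(x_n)\to+\infty$,

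$$t(E)\text{ contains no half-line }[\tau,\infty).\tag{10}$$

By (4), $D(0)\subset W$, and hence $D(0)\subset E$. Also $D(0)+\mathbb R_+d\subset D(0)$. So (10) gives $D(0)=\emptyset$.

If $-d\in K_I$, then for large $n$ the point $z_n=x_n-t(x_n)d$ lies in $X$ and satisfies $\psi(z_n)\le\psi(x_n)$. Lower semicontinuity gives $\bar z\in D(0)$, a contradiction. Hence $K_I=\mathbb R_+d$.

*Step 3: Every objective is nonincreasing along $d$.* Suppose that $d\notin K_{\{j\}}$ for some $j\in\{1,\dots,l\}$. Then $K_{I\cup\{j\}}=\{0\}$, so the sets

$$B(c):=\{x\in D(\epsilon):f_j(x)\le c\},\qquad c\in\mathbb R,$$

are compact. For $\eta>0$, let $\theta_\eta:=\psi+\eta f_j$. Since $\inf_X\psi=0$ and $f_j$ is finite and nonnegative, $\inf_X\theta_\eta\to0$ as $\eta\downarrow0$. Fix $\eta_0>0$ with $\inf_X\theta_{\eta_0}<\epsilon$.

For $0<\eta\le\eta_0$, the level set $\{\theta_\eta\le\epsilon\}$ is nonempty, closed and contained in $B(\epsilon/\eta)$. Hence $N(\eta):=\operatorname{argmin}_X\theta_\eta$ is a nonempty convex subset of $B(\epsilon/\eta)$. A strict decrease of all objectives strictly decreases $\theta_\eta$, so $N(\eta)\subset E$.

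Choose $a_\eta\in N(\eta)$. Then $\psi(a_\eta)\to0$ as $\eta\downarrow0$. Since $D(0)=\emptyset$ and $\psi$ is lower semicontinuous, $\|a_\eta\|\to\infty$. The projections $\pi(a_\eta)$ are bounded by (9). If $t(a_\eta)\to-\infty$ along a sequence, then Proposition 2.2 would give $-d\in K_I$. Therefore $t(a_\eta)\to+\infty$.

Let $\tau\ge t(a_{\eta_0})$, and choose $\eta_1\in(0,\eta_0)$ with $t(a_{\eta_1})\ge\tau$. The set

$$\Gamma:=\{(\eta,a):\eta_1\le\eta\le\eta_0,\ a\in N(\eta)\}$$

lies in $[\eta_1,\eta_0]\times B(\epsilon/\eta_1)$. It is closed, because $\theta_\eta(a)$ is jointly lower semicontinuous and $\theta_\eta(x)$ is continuous in $\eta$ for each fixed $x$. Hence $\Gamma$ is compact.

Project its two subsets defined by $t(a)\le\tau$ and by $t(a)\ge\tau$ onto the $\eta$-axis. We obtain two nonempty closed sets covering $[\eta_1,\eta_0]$, so they have a common point $\eta$. The convex set $N(\eta)\subset E$ then contains a point with $t(a)=\tau$. As $\tau\ge t(a_{\eta_0})$ was arbitrary, this contradicts (10). Thus

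$$d\in K_{\{1,\dots,l\}}.\tag{11}$$

*Step 4: Proof of (a).* By (11), $W+\mathbb R_+d\subset W$, and so $E+\mathbb R_+d\subset E$. Now (10) gives $E=\emptyset$. Every $a\in W$ therefore has $\psi(a)>\epsilon$, and

$$\|F(a)-F(x_n)\|\ge\psi(a)-\psi(x_n)>\epsilon-\psi(x_n).$$

Since $\psi(x_n)\to0$, this proves (a).

*Step 5: Proof of (b).* For $i=1,\dots,l$ and $z\in Z$, define

$$g_i(z):=\inf\{f_i(x):x\in X,\ \pi(x)=z\}.$$

These functions are finite and convex on $Z$. They are therefore continuous and subdifferentiable at the interior point $\bar z$. We claim that

$$f_i(x_n)\to g_i(\bar z),\qquad i=1,\dots,l.\tag{12}$$

The lower estimate follows from $f_i(x_n)\ge g_i(z_n)$. For the upper estimate, fix $i$ and $\sigma>0$. Choose a full-dimensional simplex in $Z$, with $\bar z$ in its interior, at whose vertices $g_i<g_i(\bar z)+\sigma$. Lift these vertices to points of $X$ at which $f_i<g_i(\bar z)+\sigma$, and let $Q$ be their convex hull. For large $n$, we have $z_n\in\pi(Q)$ and $t(x_n)\ge\max_Qt$. Thus $x_n\in Q+\mathbb R_+d$. Convexity and (11) give $f_i(x_n)<g_i(\bar z)+\sigma$, proving (12).

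Let $\lambda$ be the weight from Proposition 3.1. Given $b_1,\dots,b_l\in X$ with a common projection $z$, let $b$ be one of them with the largest value of $t$. By (11),

$$\sum_i\lambda_if_i(b_i)\ge\lambda^TF(b)\ge v(\lambda).$$

Hence $\sum_i\lambda_ig_i\ge v(\lambda)$ on $Z$. Equality holds at $\bar z$ by (12). The subdifferential sum rule at an interior point [15, Theorem 23.8] gives vectors $u_i\in\partial g_i(\bar z)$ with $\sum_i\lambda_iu_i=0$; for $i\notin I$, any subgradient may be chosen.

Identify $d^\perp$ with $\mathbb R^{m-1}$. The matrix with columns $u_i$ defines a slice $M$ containing $\lambda$. For $\mu\in M$ and $x\in X$,

$$\mu^TF(x)\ge\sum_i\mu_ig_i(\pi(x))\ge\sum_i\mu_ig_i(\bar z)=\lim_n\mu^TF(x_n).$$

So $\{x_n\}$ is minimizing for $(\mathcal P(\mu))$. ∎

## Appendix B

We use the following elementary properties of $h$. It satisfies $h(z,t)\ge2t^-$, and it vanishes exactly when $z=0$ and $t\ge0$. It is $1$-Lipschitz in $z$. For $z\neq0$, the function $h(z,\cdot)$ decreases strictly from $+\infty$ to $0$.

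**Proposition B.1** *In Example 3.1, $(\mathcal P(\lambda))$ is well-posed for every $\lambda\ne\bar\lambda$, the set $W$ is nonempty, and $(\mathcal P)$ is not well-posed.*

*Proof* The function $\rho$ is convex, nonnegative and even in $s$. It is strictly convex in $s$ when $z\neq0$. Moreover,

$$\rho(s,0)=0\ \text{ for }|s|\le1,\qquad\rho(0,z)\le\|z\|^2,\qquad\rho(s,z)\ge2\|(s,z)\|-2.$$

In particular, all objectives are bounded below.

If $\lambda_j>0$ for some $j\notin I$, then $\lambda^TF$ is continuous, coercive in $(s,t,z)$ and independent of $w$. Hence $(\mathcal P(\lambda))$ is well-posed.

Now let $\lambda\ne\bar\lambda$ be supported in $I$. Then $u:=\sum_{i\in I}\lambda_iu_i$ satisfies $0<\|u\|\le1$, and

$$\lambda^TF(x)=h(s,t)+\varphi(s,z),\qquad\varphi(s,z):=\rho(s,z)+u^Tz.$$

The function $\varphi$ is coercive, and $\varphi(0,-u/2)<0\le\varphi(s,0)$ for all $s$. Its minimizers therefore have $z\ne0$, and hence $s=0$. Write their set as $\{0\}\times V$. Then

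$$v(\lambda)=\min\varphi,\qquad S_\lambda=\{0\}\times[0,\infty)\times V\times\mathbb R^{m-k-1}.$$

Along a minimizing sequence, $\varphi(s_n,z_n)\to\min\varphi$ and $h(s_n,t_n)\to0$. It follows that $s_n\to0$, $\operatorname{dist}(z_n,V)\to0$ and $t_n^-\to0$. Thus $(\mathcal P(\lambda))$ is well-posed.

If $s\ne0$, then replacing $(s,t,z,w)$ by $(0,\tfrac12\sqrt{s^2+t^2},z,w)$ strictly decreases every objective. So $W\subset\{s=0\}$. Consider

$$x_n:=(1,n,0,0),\qquad a_n:=(0,\sqrt{1+n^2},0,0).$$

The function $\bar\lambda^TF=h+\rho\ge0$ vanishes at $a_n$, so $a_n\in W$. The difference $f_i(x_n)-f_i(a_n)$ equals $h(1,n)\to0$ for $i\in I$, and equals $0$ otherwise. Since $\operatorname{dist}(x_n,W)\ge1$, implication (1) fails. ∎

**Proposition B.2** *In Example 3.2, $(\mathcal P(\lambda))$ is well-posed if and only if $\lambda\notin M$. The set $W$ is nonempty, and (2) fails.*

*Proof* Put $r(z):=((\|z\|-1)^+)^2$ and $u:=\sum_i\lambda_iu_i$. Then

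$$\lambda^TF(z,t)=\big[r(z)+u^Tz\big]+\big(h(z,t)-r(z)\big)^+.$$

Let $\lambda\notin M$, so that $u\ne0$. The function in square brackets is coercive and has the unique minimizer

$$z_u=-\Big(1+\frac{\|u\|}2\Big)\frac u{\|u\|}.$$

Since $z_u\ne0$ and $r(z_u)>0$, there is a unique $t_u$ with $h(z_u,t_u)=r(z_u)$. Hence $S_\lambda=\{z_u\}\times[t_u,\infty)$.

Along a minimizing sequence, $z_n\to z_u$ and $(h(z_n,t_n)-r(z_n))^+\to0$. The Lipschitz property gives $\limsup_nh(z_u,t_n)\le r(z_u)$, so $\liminf_nt_n\ge t_u$. Thus $(\mathcal P(\lambda))$ is well-posed.

Let $\lambda\in M$. Then $\lambda^TF=\max\{r,h\}\ge0$ vanishes at the origin, so $v(\lambda)=0$ and $W\ne\emptyset$. If $0<\|z\|<1$, then increasing $t$ strictly decreases every objective, so $(z,t)\notin W$.

Fix $z_0$ with $\|z_0\|=1/2$. The sequence $x_n:=(z_0,n)$ is minimizing for $(\mathcal P(\lambda))$ and satisfies $\operatorname{dist}(x_n,W)\ge1/2$. It is therefore stray. Hence $(\mathcal P(\lambda))$ is not well-posed, and (2) fails. ∎
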